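\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]

\newcommand{\ca}{{\mathcal A}}
\newcommand{\cb}{{\mathcal B}}
\newcommand{\cq}{{\mathcal Q}}
\newcommand{\err}{\mathsf{err}}

\title{The Topology of Finite-Memory Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inference from data that must be summarized in finitely many states is studied in statistics \cite{cover69,hirschler}, information theory \cite{koplowitz,survey}, decentralized detection \cite{tay} and complexity theory \cite{brody,steinberger}. When the update rule may consult a clock, a few states are known to suffice for certain special testing problems. That leaves open which problems can be solved with finite memory, and how fast. We answer both questions, starting from Genin and Kelly's topological analysis of statistical verifiability \cite{genin}. A problem with $m$ answers is solvable with finite memory iff its answers are countable unions of closed sets in a topology generated by the chances of countably many events. In that case $m+1$ states suffice, and $m+3$ states bring the chance of error after $n$ samples down to $\exp(-n^{1/2-o(1)})$ under every distribution in the model. No finite memory improves the exponent $1/2$ when Kullback--Leibler divergences are finite, and neither $m+1$ nor $m+3$ can be lowered when likelihood ratios are bounded.
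\end{abstract}

\section{Finite Memory and Coin Flips}
\label{classical}

We begin with the classical results, which fix the model and raise the questions. An inquirer receives independent samples $\omega_1,\omega_2,\ldots$ from an unknown distribution, but cannot keep them. All she retains after $n$ samples is a state $T_n=f_n(T_{n-1},\omega_n)$ in a fixed finite set, from which her current conjecture is read off. The rule $f_n$ may depend on $n$, so she has a clock. Equivalently, sensors stand in a line, and each one sees a single sample and passes a message from a finite alphabet to the next. The model is due to Cover \cite{cover69}, as is the following device.

\begin{example}
\label{runs}
A coin has bias $p\neq 1/2$, and the question is which side it favors. For each $\ell$, set aside $2^\ell$ blocks of $\ell$ flips in which to watch for an unbroken run of heads, and $2^\ell$ more in which to watch for an unbroken run of tails. Conjecture the side of the last run found. The expected number of runs of heads is $\sum_\ell(2p)^\ell$, which is finite iff $p<1/2$, and symmetrically for tails. By the Borel--Cantelli lemmas, the conjecture almost surely settles on the truth. One bit holds the conjecture, and another records whether the current run is still unbroken.
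\end{example}

\begin{theorem}[Known results]
\label{known}
Consider hypotheses about the bias $p$ of a coin.
\begin{enumerate}
\item Four states suffice to decide between $p<p_0$ and $p>p_0$, with chance of error tending to zero \cite{cover69}.
\item For the $m$-hypothesis version of that problem, $m+1$ states are necessary and sufficient \cite{koplowitz}.
\item Eight states suffice to decide whether $p$ is rational, with almost surely finitely many errors, if a Lebesgue null set of irrationals is excluded \cite{hirschler}.
\end{enumerate}
\end{theorem}

\noindent Each of those results comes from a construction tailored to its problem. The third suggests that finite memory may go a long way, but it does not say how far. Can finite memory decide whether two continuous variables are independent, or whether a distribution is normal? In general, \emph{which problems can be solved with finite memory, and with how many states?} Moreover, runs are rare, so the method of Example \ref{runs} is slow. \emph{How fast can the chance of error decrease, and how many states does the best speed require?}

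\section{Finite Memory and Statistical Information}

A general consistent test keeps track of ever more frequencies, to ever greater precision, so it appears to need ever more memory. The topological point of view shows that those frequencies never have to be stored.

\subsection{Worlds and Problems}

Let $(\Omega,\cb)$ be any measurable space, and let $W$ be any set of probability measures on it, called \emph{worlds}. In world $\mu$, the samples are independent with law $\mu$. A \emph{problem} is a partition $\cq=\{H_1,\ldots,H_m\}$ of $W$ into finitely many non-empty \emph{answers}, with $m\geq2$. The answer containing $\mu$ is denoted $\cq_\mu$.

\subsection{Machines}

A \emph{machine} consists of finite sets of states $S_0,S_1,\ldots$, an initial state $T_0\in S_0$, transition rules $K_n$, and \emph{displays} $d_n:S_n\to\cq$. If $T_{n-1}=s$ and the $n$th sample is $\omega$, then $T_n=s'$ with probability $K_n(s,\omega;s')$, which is measurable in $\omega$. The machine then displays the answer $d_n(T_n)$. Write $P_\mu$ for the law of the resulting process in world $\mu$.

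The machine \emph{has $S$ states} iff $|S_n|\leq S$ for all $n$. It is \emph{deterministic} iff the $K_n$ take only the values $0$ and $1$. It has a \emph{fixed display} iff neither $S_n$ nor $d_n$ depends on $n$, as in \cite{hirschler}. All the machines that we construct are deterministic, and all our lower bounds allow randomization.

\subsection{The Topology of an Algebra}

For a countable algebra $\ca\subseteq\cb$, let $\tau_\ca$ be the topology on $W$ with sub-basis
\[ \{\mu:\mu(A)>b\},\qquad A\in\ca,\ b\in\mathbb Q. \]
It is the coarsest topology that makes the maps $\mu\mapsto\mu(A)$, $A\in\ca$, continuous. Suppose that $\Omega$ is separable and metrizable, that $\cb$ is its Borel $\sigma$-algebra, and that $\ca$ is generated by a countable basis. Then $\tau_\ca$ contains the weak topology, because the latter is generated by the sets $\{\mu:\mu(U)>b\}$ with $U$ open, and each such $U$ is an increasing union of members of $\ca$.

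Genin and Kelly \cite{genin} observe that the two topologies coincide when the basic sets are \emph{almost surely clopen}, i.e.\ have null boundary in every world. They call a method \emph{feasible} iff its decision regions are almost surely clopen, and they prove the following about methods with unlimited memory.

\begin{theorem}[{\cite[Theorem 4.3]{genin}}]
\label{gk}
Let $\Omega$ be metrizable, with a countable, almost surely clopen basis. Some sequence of feasible methods converges in probability to the true answer in every world iff every answer is a countable union of weakly closed subsets of $W$.
\end{theorem}

\noindent The idea that we take from their proof is that every solvable problem can be solved by tests of a very restricted kind. They are assembled from tests of sub-basic hypotheses $\mu(A)>b$, and their chances of error are summable. Such a test sees only which cell of a finite partition each sample falls into. Hence its chance of rejecting an answer is a sum of products $\mu(A_1)\cdots\mu(A_\ell)$. Each product is the chance of a run like those of Example \ref{runs}, and the Borel--Cantelli lemmas depend only on the sum. So a machine can watch for the runs one at a time, on fresh data, without ever performing the test.

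\section{Solvability with Finite Memory}

Let $\err_n(\mu)=P_\mu[d_n(T_n)\neq\cq_\mu]$. We consider three standards of success, each required in every $\mu\in W$:
\begin{enumerate}
\item[M1.] $\err_n(\mu)\to0$;
\item[M2.] $P_\mu[d_n(T_n)=\cq_\mu\text{ for all large }n]=1$;
\item[M3.] for every $\gamma<1/2$, $\err_n(\mu)\leq\exp(-n^\gamma)$ for all large $n$.
\end{enumerate}
Say that a machine solves $\cq$ \emph{in chance}, \emph{almost surely}, or \emph{rapidly} iff it satisfies M1, M2, or M3, respectively. Each standard implies the one before it. In M3, how large $n$ must be may depend on $\mu$. That dependence cannot be avoided even with unlimited memory, since different answers may contain arbitrarily similar worlds.

For the lower bounds we need two measures of similarity. Call worlds $\mu,\nu$ \emph{rivals} iff $\cq_\mu\neq\cq_\nu$. Call them \emph{$B$-close} iff $\mu/B\leq\nu\leq B\mu$. Any two coins with biases in $(0,1)$ are $B$-close for some $B$. Finally, define
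\[ \Delta(\mu,\nu)=\int_0^\infty\log\frac{\min(x,1)}{\int\min(x\,d\mu,d\nu)}\;\frac{dx}{x}\ \in[0,\infty]. \]

\section{Results}
\label{results}

The first theorem characterizes the problems that finite memory can solve. It makes no assumption about the sample space or the worlds.

\begin{theorem}
\label{main}
Let $\cq$ be a problem with $m$ answers. Then the following are equivalent:
\begin{enumerate}
\item some machine, whose number of states may grow with $n$, solves $\cq$ in chance;
\item for some countable algebra $\ca\subseteq\cb$, every answer is a countable union of $\tau_\ca$-closed sets;
\item a deterministic machine with $m+1$ states solves $\cq$ almost surely;
\item a deterministic machine with $2m$ states and a fixed display solves $\cq$ almost surely;
\item a deterministic machine with $m+3$ states solves $\cq$ rapidly.
\end{enumerate}
Given $\ca$ as in 2, the machines in 3--5 need only test samples for membership in sets from $\ca$.
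\end{theorem}

\begin{corollary}
\label{weak}
On a separable metrizable sample space, conditions 1--5 hold whenever every answer is a countable union of weakly closed subsets of $W$. In the setting of Theorem \ref{gk}, every problem that is feasibly solvable with unlimited memory is feasibly solvable with $m+1$ states. On a countable, discrete sample space, every problem that is solvable at all is solvable with $m+1$ states.
\end{corollary}

\noindent For example, independence is a weakly closed hypothesis about distributions on $\mathbb R^2$, and normality (point masses included) is a weakly closed hypothesis about distributions on $\mathbb R$. In a metrizable topology, open sets are countable unions of closed sets. So three states decide either hypothesis almost surely against \emph{all} alternatives, and five states do so rapidly. The implication from 1 to 4 also reduces the eight states of Theorem \ref{known}(3) to four, with a fixed display and the same exceptional set. Theorem \ref{narrow} below shows that four is the minimum.

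Condition 2 is a real restriction: some problems can be solved with unlimited memory, but by no machine.

\begin{example}
Let $W$ contain all Borel probability measures on $[0,1]$, and ask whether $\mu$ has an atom. With unlimited memory, answer yes iff two samples have coincided. Now let $\ca$ be any countable algebra of Borel sets. By Lusin's theorem, there is a non-empty perfect set $C$ on which the indicators of all members of $\ca$ are continuous. On the measures carried by $C$, every $\tau_\ca$-closed set is therefore weakly closed. Among those measures, the atomless ones form a dense $G_\delta$ with dense complement. By Baire's theorem, they are not a countable union of closed sets. So condition 2 fails.
\end{example}

\noindent At least $m$ states are needed just to display the answers. So the least memory for an almost sure solution, when there is one, is $m$ or $m+1$. The next theorem says which.

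\begin{theorem}
\label{exact}
Suppose that the worlds in $W$ are mutually absolutely continuous. Then the following are equivalent:
\begin{enumerate}
\item a machine with $m$ states solves $\cq$ almost surely;
\item every answer has the form $\{\mu\in W:\int g\,d\mu<\infty\}$, for some measurable $g:\Omega\to[0,\infty]$.
\end{enumerate}
\end{theorem}

\noindent For the normal laws $N(\theta,1)$, H\"older's inequality shows that such a set is an interval of values of $\theta$. So deciding whether $\theta=0$ takes exactly three states. Deciding whether $\theta\leq0$ takes two: use $g(x)=e^{x^2/2}(1+x^2)^{-1}\mathbf 1[x>0]$ for that answer and $g(x)=e^{x^2/2}\mathbf 1[x<0]$ for the other.

We turn to speed. No finite number of additional states improves the exponent in M3.

\begin{theorem}
\label{limit}
For every machine with $S$ states, all rivals $\mu,\nu$, and every $n\geq1$,
\[ \max\{\err_n(\mu),\err_n(\nu)\}\ \geq\ \tfrac12\exp\Big(-\sqrt{nS\,\Delta(\mu,\nu)}\Big). \]
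Furthermore, $\Delta(\mu,\nu)<\infty$ if both Kullback--Leibler divergences between $\mu$ and $\nu$ are finite.
\end{theorem}

\noindent Finally, each of the three extra states in Theorem \ref{main}(5) is needed.

\begin{theorem}
\label{narrow}
Suppose that $\mu,\nu$ are $B$-close rivals, and let $\epsilon_n=\max\{\err_n(\mu),\err_n(\nu)\}$. There are $c<\infty$ and $\gamma<1/2$, depending only on $B$, for which the following hold.
\begin{enumerate}
\item No machine with $m$ states solves $\cq$ almost surely. An almost sure solution with a fixed display has at least two states that display $\cq_\mu$.
\item If a machine with $m+1$ states solves $\cq$ in chance, then $\epsilon_n>n^{-c}$ infinitely often.
\item If a machine with $m+2$ states solves $\cq$ in chance, then $\epsilon_n>\exp(-n^\gamma)$ infinitely often.
\end{enumerate}
Conversely, if $W$ is finite, there are $c',\gamma'>0$ such that $m+1$ states achieve error at most $n^{-c'}$, and $m+2$ states achieve error at most $\exp(-n^{\gamma'})$, in every world and for all large $n$.
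\end{theorem}

\noindent Thus, to tell two coins apart, three states give polynomial error, four give stretched exponential error with an exponent below $1/2$, and five give the exponent $1/2$, which no finite memory exceeds.

\section{Related Work}

The results recalled in Section \ref{classical} are due to Cover \cite{cover69}, Koplowitz \cite{koplowitz}, and Hirschler and Cover \cite{hirschler}; see \cite{survey} for a recent survey. They are the closest predecessors of Theorem \ref{main}. The use of runs is Cover's. The count $m+1$ is Koplowitz's, and Theorem \ref{narrow}(1) is an almost sure variant of his lower bound. What is new, to our knowledge, is the characterization of all solvable problems, the fact that the same count serves for all of them, and the rates. The clock is essential: without it, bounded likelihood ratios keep the error away from zero \cite{hellman}.

With unlimited memory, countable unions of weakly closed sets first appear as a criterion for testability in \cite{dembo}, where necessity requires an integrability assumption on densities. Genin and Kelly \cite{genin} obtain the criterion for feasible methods, and Boeken et al.\ \cite{boeken} obtain it for tests with open decision regions. None of those results bounds memory. The selection rule in Lemma \ref{lists}, and the proof that 1 implies 2 in Theorem \ref{main}, follow that line of work.

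The closest predecessor of Theorem \ref{limit} is due to Tay, Tsitsiklis and Win \cite{tay}. For one-bit messages and finite divergences, they prove that the error is $\Omega(\exp(-cn^d))$ for every $d>1/2$, and they prove more under additional tail conditions. Theorem \ref{limit} reaches $d=1/2$ and holds for every number of states, and Theorem \ref{main} shows that its exponent is attained. Our potential function was suggested by Wang's lower bound for deterministic approximate counting \cite{wang}, a worst-case problem in which the scale $\sqrt{nS}$ also occurs. Amplification by alternating conjunctions and disjunctions goes back to Moore and Shannon \cite{moore}. That each alternation costs one state is familiar from the coin problem for branching programs \cite{brody,steinberger}, where lower bounds are also proved by induction on width. Those papers ask how small a bias can be detected with constant error, whereas Theorem \ref{narrow} fixes the bias and bounds the error.

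\section{Conclusion}

The topological condition that governs feasible learning in the limit also governs learning with finite memory. Once a clock is available, one state beyond those needed to name the answers secures convergence, and three secure the best exponent available to any finite memory. The cost of forgetting the data is paid in sample size. Some finer questions are not settled here. We have not closed the $n^{o(1)}$ gap in the exponent between Theorems \ref{main} and \ref{limit}, found the best constants in Theorem \ref{narrow}, or characterized the problems that $m$ states solve merely in chance.

\appendix
\section{Proofs and Lemmas}

\subsection{From Closed Sets to Lists}

A \emph{word} of length $\ell$ is a sequence $w=(w_1,\ldots,w_\ell)$ of members of $\ca$. A block of $\ell$ samples \emph{matches} $w$ iff its $r$th sample lies in $w_r$ for every $r$. A \emph{list} $L$ is a non-empty finite sequence of words, with repetitions allowed. Its \emph{weight} in $\mu$ is $\mu(L)=\sum_{w\in L}\prod_r\mu(w_r)$. To \emph{run} a list is to compare each of its words, in turn, with a fresh block of samples. By independence and the union bound,
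\begin{equation}
\label{match}
1-e^{-\mu(L)}\ \leq\ P_\mu[\text{some word of $L$ is matched}]\ \leq\ \mu(L).
\end{equation}

\begin{lemma}
\label{lists}
Suppose that every answer is a countable union of $\tau_\ca$-closed sets. Then there are lists $L_{i,\ell}$, each consisting of $2^{\ell^2}$ words of length $\ell$, such that for every $\mu\in W$ and all large $\ell$,
\[ \mu(L_{i,\ell})\leq e^{-\sqrt\ell}\ \text{ if }\mu\in H_i,\qquad \mu(L_{i,\ell})\geq\tfrac12\ \text{ if }\mu\notin H_i. \]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lists}]
Let $A_1,A_2,\ldots$ enumerate $\ca$, and let $x_\mu=(\mu(A_j))_j\in[0,1]^{\mathbb N}$. The metric $\rho(x,y)=\sup_j|x_j-y_j|/j$ induces $\tau_\ca$ through the map $\mu\mapsto x_\mu$. Write $\rho(x,C)=\inf_{\nu\in C}\rho(x,x_\nu)$. Let $C_1,C_2,\ldots$ be non-empty closed sets that cover $W$, each contained in an answer.

Given $\ell$ samples, let $\hat x_j$ be the relative frequency of $A_j$ for $j\leq\ell$, and let $\hat x_j=0$ for $j>\ell$. Let $\lambda_\ell$ be the answer containing the first $C_k$ with $\rho(\hat x,C_k)\leq\ell^{-1/4}$, or $H_1$ if there is none. By Hoeffding's inequality,
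\[ \mu^\ell\big[\rho(\hat x,x_\mu)>\ell^{-1/4}\big]\leq2\ell e^{-2\sqrt\ell}. \]
Let $k$ be least with $\mu\in C_k$. Since the $C_j$ are closed, $\rho(x_\mu,C_j)>2\ell^{-1/4}$ for all $j<k$ once $\ell$ is large. Then $\lambda_\ell=\cq_\mu$ whenever $\rho(\hat x,x_\mu)\leq\ell^{-1/4}$. So $\mu^\ell[\lambda_\ell\neq\cq_\mu]\leq e^{-\sqrt\ell}$ for all large $\ell$.

The sets $A_1,\ldots,A_\ell$ cut $\Omega$ into at most $2^\ell$ cells, and $\lambda_\ell$ depends only on the word of cells in which the samples fall. Let $L_{i,\ell}$ list the words of cells on which $\lambda_\ell\neq H_i$, padded to $2^{\ell^2}$ entries with copies of $(\varnothing,\ldots,\varnothing)$. Then $\mu(L_{i,\ell})=\mu^\ell[\lambda_\ell\neq H_i]$.
\end{proof}

\subsection{From Lists to Machines}

A \emph{trial} with $r$ work states is a deterministic procedure that reads a fixed, positive number of samples. Besides its work states, it has states \textsf{home} and \textsf{exit}. It starts at \textsf{home}, never leaves \textsf{exit}, and ends in one of those two. It \emph{succeeds} iff it ends at \textsf{exit}.

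\begin{lemma}
\label{trials}
Let $L$ be a list and let $k\geq1$. There are trials of the following types.
\begin{enumerate}
\item[I.] With one work state: run $L$, and succeed iff some word is matched.
\item[II.] With two work states: run $L$, and succeed iff no word is matched.
\item[III.] With three work states: run $L$ $k$ times, and succeed iff every run contains a match.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{trials}]
To \emph{search from $u$ to $v$}, use an additional state $*$ as follows. If the procedure begins a block in $u$, it occupies $*$ for as long as the samples of the block agree with the word. At the first disagreement it returns to $u$ and waits for the next block. If the whole word is matched, it moves to $v$ and stays there until the list is finished.

For type I, search from \textsf{home} to \textsf{exit}. For the other types, let $u$ be a work state. At the very first step \textsf{home} behaves like $u$, and afterwards it is absorbing. For type II, search from $u$ to \textsf{home}, and send $u$ to \textsf{exit} at the end. For type III, search from $u$ to a third work state $v$. At the end of each run, send $u$ to \textsf{home} and $v$ to $u$, except that after the last run $v$ is sent to \textsf{exit}. These final moves are composed with the last transition of the run, so they use no samples.
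\end{proof}

\begin{lemma}
\label{schedule}
Suppose given a trial $(k,i)$ with $r$ work states, for every $k\geq1$ and $i\leq m$. Suppose that, for every $i$, every $\mu\in H_i$ and all large $k$, trial $(k,i)$ succeeds with chance at most $a_k$, and each trial $(k,j)$ with $j\neq i$ succeeds with chance at least $1/4$. Let \emph{stage} $k$ consist of the trials $(k,1),\ldots,(k,m)$, in that order. Then there is a deterministic machine with $m+r$ states such that, in every world and for all large $K$, the chance of displaying a false answer at any time from the end of stage $K$ onward is at most
\[ \sum_{k>K/2}a_k+(1-16^{-m})^{\lfloor K/4\rfloor}. \]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{schedule}]
The states are $1,\ldots,m$ and the $r$ work states. Start in state $1$, and allot consecutive intervals of time to the trials, stage by stage. During trial $(k,j)$, state $j$ serves as \textsf{home}, state $j+1$ (mod $m$) serves as \textsf{exit}, and all numbered states other than $j$ are absorbing. Each numbered state displays the answer with its number, and the work states display $H_j$.

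Regard the success of a trial as an event determined by the samples in its interval, whether or not the machine enters it. Those events are independent. Let $\mu\in H_i$. Except with chance $\sum_{k>K/2}a_k$, no trial $(k,i)$ with $k>K/2$ succeeds. In that case, once the machine is in state $i$ during such a stage, it displays $H_i$ forever. The stages in $(K/2,K]$ include $\lfloor K/4\rfloor$ disjoint pairs of consecutive stages. In each pair, independently, all trials of false answers succeed with chance at least $16^{-m}$. When they do, the machine is carried around the cycle to state $i$, wherever it began.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
1 implies 2. Let $\ca$ be generated by the countably many sets $\{\omega:K_n(s,\omega;s')>b\}$ with $b$ rational. Each $K_n(s,\cdot\,;s')$ is a uniform limit of $\ca$-simple functions, so its integral is a $\tau_\ca$-continuous function of $\mu$. The chance $e_{n,i}(\mu)$ of displaying $H_i$ at time $n$ is a polynomial in finitely many of those integrals, so it is continuous too. By M1,
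\[ H_i=\bigcup_N\bigcap_{n\geq N}\{\mu:e_{n,i}(\mu)\geq1/2\}. \]

\noindent 2 implies 3 and 4. Let trial $(k,i)$ be of type I, with list $L_{i,k}$. By \eqref{match} and Lemma \ref{lists}, the hypotheses of Lemma \ref{schedule} hold with $a_k=e^{-\sqrt k}$, since $1-e^{-1/2}>1/4$. The bound in that lemma tends to zero, which gives M2 with $m+1$ states. For a fixed display, give each answer its own copy of the work state.\\

\noindent 2 implies 5. Let $\ell_k=\lceil(\log(k+1))^{1/3}\rceil$ and $r_k=\lceil2\log(k+1)\rceil$. Let trial $(k,i)$ be of type III, with $k$ runs of the list formed by $r_k$ copies of $L_{i,\ell_k}$. Fix $\mu$, and let $k$ be large. If $\mu\in H_i$, a run contains a match with chance at most $r_ke^{-\sqrt{\ell_k}}\leq1/e$, so the trial succeeds with chance at most $e^{-k}$. If $\mu\notin H_i$, a run lacks a match with chance at most $e^{-r_k/2}\leq1/(k+1)$, so the trial succeeds with chance at least $(1-\frac1{k+1})^k>1/4$. By Lemma \ref{schedule}, the error after stage $K$ is eventually at most $e^{-bK}$, where $b>0$ depends only on $m$. Stage $k$ uses $mkr_k\ell_k2^{\ell_k^2}=k^{1+o(1)}$ samples. So $n$ samples complete $K=n^{1/2-o(1)}$ stages, which gives M3.\\

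\noindent Each of 3, 4 and 5 implies 1, since M2 and M3 imply M1.
\end{proof}

\begin{proof}[Proof of Corollary \ref{weak}]
Let $\ca$ be generated by a countable basis. Weakly closed sets are $\tau_\ca$-closed, which gives the first claim. If the basis is almost surely clopen, then so are the members of $\ca$, and so are finite unions of products of them. The decision regions of our machines are such unions, so the second claim follows from Theorem \ref{gk}. On a countable discrete space every method is feasible, which gives the third.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
2 implies 1. Let $H_i=\{\mu:\int g_i\,d\mu<\infty\}$. At time $n$, move from state $i$ to state $i+1$ (mod $m$) iff $g_i(\omega_n)\geq n$. The series $\sum_n\mu[g_i\geq n]$ converges iff $\mu\in H_i$. By the Borel--Cantelli lemmas, almost surely the machine leaves the true answer only finitely often, and leaves every false answer that it enters.\\

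\noindent 1 implies 2. From some time $n_0$ on, every answer is displayed by some state, so $d_n$ is a bijection. Rename the states so that state $i$ displays $H_i$. Fix $i$. Let $g(\omega)=\sum_{t>n_0}(1-K_t(i,\omega;i))$, and let $a_t(\mu)$ be the $\mu$-integral of the $t$th term. For $n\geq n_0$,
\[ P_\mu[T_t=i\text{ for all }t\geq n]=P_\mu[T_n=i]\prod_{t>n}(1-a_t(\mu)). \]
If $\mu\in H_i$, this is positive for some $n$, so $\int g\,d\mu=\sum_ta_t(\mu)<\infty$. Conversely, if $\int g\,d\mu<\infty$, the product is positive for large $n$. So is $P_\mu[T_n=i]$, because that chance is positive in a world of $H_i$, and the worlds are mutually absolutely continuous. Hence the machine settles on $H_i$ with positive chance in $\mu$, and $\mu\in H_i$.
\end{proof}

\subsection{The Limit on Speed}

\begin{proof}[Proof of Theorem \ref{limit}]
We may assume that $\Delta=\Delta(\mu,\nu)$ is finite. Write
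\[ F(x)=\int\min(x\,d\mu,d\nu)=\min(x,1)e^{-G(x)}, \]
so that $G\geq0$ and $\Delta=\int_0^\infty G(x)\,dx/x$. Let $p_t,q_t$ be the laws of $T_t$ in $\mu,\nu$, and write likewise
\[ F_t(x)=\sum_s\min(xp_t(s),q_t(s))=\min(x,1)e^{-G_t(x)},\qquad \Delta_t=\int_0^\infty G_t(x)\,\frac{dx}x. \]
Then $G_t\geq0$ and $\Delta_0=0$. Both $xp_{t+1}(s')$ and $q_{t+1}(s')$ are at least
\[ \sum_s\int K_{t+1}(s,\omega;s')\min\big(xp_t(s)\,d\mu,\ q_t(s)\,d\nu\big). \]
Sum over $s'$. With $s$ ranging over the states for which $p_t(s)q_t(s)>0$, and with $y_s=p_t(s)/q_t(s)$, we obtain
\begin{align*}
F_{t+1}(x)&\geq\sum_sq_t(s)F(xy_s)=\sum_s\min(xp_t(s),q_t(s))\,e^{-G(xy_s)}\\
&\geq F_t(x)\exp\Big(-\sum_sG(xy_s)\Big).
\end{align*}
So $G_{t+1}(x)\leq G_t(x)+\sum_sG(xy_s)$. The measure $dx/x$ is invariant under scaling. Therefore $\Delta_{t+1}\leq\Delta_t+S\Delta$, and $\Delta_n\leq nS\Delta$.

Let $\epsilon$ be the larger of the two errors at time $n$, and assume that $\epsilon<1/2$. In $F_n(x)$, bound the minimum by $q_n(s)$ if $s$ displays $\cq_\mu$, and by $xp_n(s)$ otherwise. That gives $F_n(x)\leq2\epsilon\max(x,1)$, so $G_n(x)\geq\log\frac1{2\epsilon}-|\log x|$. Integrating the positive part gives $\Delta_n\geq(\log\frac1{2\epsilon})^2$, which proves the inequality.

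Finally, suppose that both divergences are finite. Then $\mu$ and $\nu$ are equivalent, so $F(1)>0$. For $x\geq1$,
\[ G(x)\leq\frac{1-F(x)}{F(1)}\leq\frac{\nu[d\nu/d\mu>x]}{F(1)}. \]
Hence $\int_1^\infty G(x)\,dx/x\leq F(1)^{-1}\int\log^+(d\nu/d\mu)\,d\nu<\infty$. The substitution $x\mapsto1/x$ exchanges $\mu$ and $\nu$, and so bounds the integral over $(0,1)$.
\end{proof}

\subsection{Machines with Few States}

Fix a machine and $B$-close worlds $\mu,\nu$. In each world the states form a time-inhomogeneous Markov chain. Call the chains $P$ and $Q$, respectively. Their chances of moving in one step from a given state into a given set of states differ by a factor of at most $B$. The lemmas below use only that fact, so each of them also holds with $P$ and $Q$ exchanged. Let
\[ \kappa=2B^2,\qquad \delta_N=\tfrac14(2N^2)^{-\kappa},\qquad \eta=\frac1{2\kappa+3}. \]

A \emph{corridor} of length $N$ and width $r$ consists of a starting time $a$, a starting state $s$, and sets $R_{a+1},\ldots,R_{a+N}$ of at most $r$ states each. Probabilities concerning a corridor refer to the chain started in $s$ at time $a$. The chain \emph{stays} iff $T_t\in R_t$ for all $a<t\leq a+N$. Otherwise it \emph{leaks}. A \emph{passage} of the corridor is an event
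\[ E=\{T_t\in R_t\text{ for }a<t<b,\text{ and }T_b\in D\}, \]
where $a<b\leq a+N$ and $D$ is any set of states. Leaking is a union of $N$ passages.

\begin{lemma}
\label{one}
Every passage $E$ of a corridor of width one satisfies $P(E)\geq Q(E)^\kappa$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{one}]
Both probabilities are products of one-step probabilities. Let $x$ be a factor for $Q$, and let $y$ be the corresponding factor for $P$. If $1-x\leq1/(2B)$, then $y\geq1-B(1-x)\geq e^{-2B(1-x)}\geq x^{2B}\geq x^\kappa$. Otherwise $x^{\kappa-1}\leq e^{-(\kappa-1)/(2B)}\leq e^{1-B}\leq1/B$, so $y\geq x/B\geq x^\kappa$.
\end{proof}

\begin{lemma}
\label{last}
Suppose that $P$ stays with probability at least $1/2$ in a corridor of width $r\geq2$ and length at most $N$. For every passage $E$ of that corridor, there is a passage $E'$ of a corridor of width $r-1$ and length at most $N$, such that $Q(E')\geq Q(E)/N$ and $P(E)\geq P(E')/(2r)$.
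\end{lemma}

\begin{proof}[Proof of Lemma \ref{last}]
Let $h_a=s$. For $t>a$, choose $h_t\in R_t$ such that $P$ stays through time $t$ and is then at $h_t$ with probability at least $1/(2r)$. For $a\leq t<b$, let $E_t$ be the passage that starts in $h_t$ at time $t$, runs through the sets $R_u\setminus\{h_u\}$, and ends in $D$ at time $b$. By the Markov property, $P(E)\geq P(E_t)/(2r)$ for every $t$. Splitting $E$ according to the last $t<b$ with $T_t=h_t$ gives $Q(E)\leq\sum_tQ(E_t)$. Let $E'$ maximize $Q(E_t)$.
\end{proof}

\begin{lemma}
\label{two}
Suppose that one of the chains leaks with probability less than $\delta_N$ from a corridor of width two and length at most $N$. Then both chains stay with probability at least $1/2$, and every passage $E$ satisfies $P(E)\geq\frac14(Q(E)/N)^\kappa$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{two}]
By Lemmas \ref{one} and \ref{last}, the inequality holds whenever $P$ stays with probability at least $1/2$. So it suffices to prove the first claim. By symmetry, suppose that $P$ leaks with probability less than $\delta_N$. If $Q$ leaked with probability greater than $1/2$, then one of the passages that make up leaking would have $Q(E)\geq1/(2N)$. Then $P(E)\geq\delta_N$, a contradiction.
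\end{proof}

\noindent A weaker comparison holds without any assumption about leaking.

\begin{lemma}
\label{long}
There is $C$, depending only on $B$, such that every passage $E$ of a corridor of width two and length at most $N$ satisfies
\[ \log\frac1{P(E)}\leq CN^{1-\eta}\log\frac2{Q(E)}. \]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{long}]
Assume that $Q(E)>0$. Let $\ell=\lceil N^{1/(2\kappa+2)}\rceil$ and $v=\delta_\ell^{-1}\log(2/Q(E))$. Cut the steps of $E$, other than the last, into $J\leq\lceil N/\ell\rceil$ consecutive segments of length at most $\ell$. An \emph{itinerary} specifies a state of the corridor at the end of each segment. There are at most $2^J$ itineraries. Call a segment \emph{leaky} for an itinerary iff, from the state in which that segment begins, $Q$ leaks during it with probability at least $\delta_\ell$.

Each leaky segment is survived with conditional probability at most $1-\delta_\ell$. So the $Q$-probability of staying through $v$ or more of them is at most $(1-\delta_\ell)^v\leq Q(E)/2$. Hence there is an itinerary with fewer than $v$ leaky segments such that $Q$ follows it and realizes $E$ with probability $x\geq2^{-J-1}Q(E)$.

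That probability is a product of $J+1$ factors $x_j$, one for each segment and one for the last step. For a segment that is not leaky, the corresponding factor for $P$ is at least $\frac14(x_j/\ell)^\kappa$, by Lemma \ref{two}. Every other factor for $P$ is at least $B^{-\ell}x_j\geq B^{-\ell}x_j^\kappa$. Therefore
\[ \log\frac1{P(E)}\leq\kappa\Big(J\log2+\log\frac2{Q(E)}\Big)+J\log(4\ell^\kappa)+(v+1)\ell\log B. \]
Both $J$ and $\ell/\delta_\ell$ are $O(N^{1-1/(2\kappa+2)})$, and $\log(2/Q(E))\geq\log2$. The claim follows, since $\eta<1/(2\kappa+2)$.
\end{proof}

\begin{lemma}
\label{three}
Let $N$ be sufficiently large, depending only on $B$. Suppose that $P$ leaks with probability at most $\exp(-N^{1-\eta/2})$ from a corridor of width three and length $N$. Then there is $z\in R_{a+N}$ such that each chain is at $z$ at time $a+N$ with probability at least $N^{-3\kappa}$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{three}]
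Let $E$ be one of the passages that make up leaking. By Lemmas \ref{last} and \ref{long},
\[ N^{1-\eta/2}\leq\log\frac1{P(E)}\leq\log6+CN^{1-\eta}\log\frac{2N}{Q(E)}. \]
So $Q(E)\leq2N\exp(-N^{\eta/2}/(2C))$ for large $N$. Hence \emph{both} chains leak with probability less than $\delta_N/8$. The rest of the proof uses only that symmetric fact.

Let $p_t(y)$ and $q_t(y)$ be the probabilities, for $P$ and $Q$, of staying through time $t$ and being at $y$ at that time. Let $\theta=\delta_N/(8N)$. Call a time $t\in[a,a+N]$ \emph{shared} iff, for some $y$, one of $p_t(y),q_t(y)$ is at least $1/4$ and the other is at least $\theta$. Time $a$ is shared. Let $t$ be the last shared time. If $t=a+N$ we are done, since $\theta\geq N^{-3\kappa}$ for large $N$.

Otherwise, suppose by symmetry that $p_t(y)\geq1/4$ and $q_t(y)\geq\theta$. For each $u>t$, choose $h_u\in R_u$ with $q_u(h_u)\geq1/4$, which is possible because the width is three. Since $u$ is not shared, $p_u(h_u)<\theta$. The corridor that starts in $y$ at time $t$ and runs through the sets $R_u\setminus\{h_u\}$ has width two, and $P$ leaks from it with probability less than
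\[ \frac{N\theta+\delta_N/8}{p_t(y)}\leq\delta_N. \]
By Lemma \ref{two}, $Q$ stays in it and ends at some state $z$ with probability at least $1/4$, and $P$ does the same with probability at least $\frac14(4N)^{-\kappa}$. So $q_{a+N}(z)\geq\theta/4$ and $p_{a+N}(z)\geq\frac1{16}(4N)^{-\kappa}$. Both exceed $N^{-3\kappa}$ for large $N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{narrow}]
Let $R_t$ be the set of states that display $\cq_\mu$ at time $t$. If a machine with $m+r$ states solves $\cq$ in chance, then at all late times every answer is displayed by some state, so $|R_t|\leq r+1$. Note that $\err_t(\nu)\geq P_\nu[T_t\in R_t]$.\\

\noindent\emph{Part 1.} If either claim fails, there is an almost sure solution with $|R_t|\leq1$ for all large $t$. For some large $a$, the event that $T_t\in R_t$ for all $t\geq a$ has positive chance in $\mu$. Then $P_\nu[T_a\in R_a]>0$. Apply Lemma \ref{one}, with $P$ and $Q$ exchanged, to longer and longer corridors starting at time $a$. It follows that the same event has positive chance in $\nu$, contrary to M2.\\

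\noindent\emph{Part 2.} Let $c=8\kappa+3$, and suppose that $\epsilon_t\leq t^{-c}$ for all large $t$. Take $t_0$ large, and let $t_{j+1}=t_j^2$. We find states $z_j\in R_{t_j}$ with
\[ P_\mu[T_{t_j}=z_j]\geq t_j^{-4\kappa},\qquad P_\nu[T_{t_j}=z_j]\geq B^{-t_0}4^{-j-1}. \]
For $z_0$, take a state of $R_{t_0}$ that has chance at least $1/4$ in $\mu$. Given $z_j$, consider the corridor that starts there and runs through the $R_t$ until time $t_{j+1}$. It has width two. The chain $P$ leaks from it with probability at most $t_j^{4\kappa}\cdot t_j^2\cdot t_j^{-c}=t_j^{-4\kappa-1}$, which is less than $\delta_{t_{j+1}}$ if $t_0$ is large. By Lemma \ref{two}, $Q$ reaches some $z_{j+1}\in R_{t_{j+1}}$ with probability at least $1/4$, and $P$ reaches it with probability at least $\frac14(4t_{j+1})^{-\kappa}\geq t_{j+1}^{-2\kappa}$. Since $t_j^{-4\kappa}=t_{j+1}^{-2\kappa}$, that completes the induction. But then $B^{-t_0}4^{-j-1}\leq\err_{t_j}(\nu)\leq t_0^{-c2^j}$ for all $j$, which is impossible.\\

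\noindent\emph{Part 3.} Choose $\sigma\in(1/2,1)$ with $\sigma(1-\eta/2)<1/2$. Then choose $\gamma<1/2$ larger than both $\sigma(1-\eta/2)$ and $1-\sigma$. Suppose that $\epsilon_t\leq\exp(-t^\gamma)$ for all large $t$. Take $t_0$ large, and let $N_j=\lceil t_j^\sigma\rceil$ and $t_{j+1}=t_j+N_j$. We find states $z_j\in R_{t_j}$ with
\[ P_\mu[T_{t_j}=z_j]\geq\exp(-t_j^\gamma/2),\qquad P_\nu[T_{t_j}=z_j]\geq B^{-t_0}\exp(-t_j^\gamma/2). \]
Choose $z_0$ as before. Given $z_j$, the corridor that starts there and runs through the $R_t$ until time $t_{j+1}$ has width three. Since $\sigma(1-\eta/2)<\gamma$, the chain $P$ leaks from it with probability at most
\[ N_j\exp(-t_j^\gamma/2)\leq\exp(-N_j^{1-\eta/2}). \]
By Lemma \ref{three}, both chains reach some $z_{j+1}\in R_{t_{j+1}}$ with probability at least $N_j^{-3\kappa}$. The difference $t_{j+1}^\gamma-t_j^\gamma$ is of order $t_j^{\gamma+\sigma-1}$, a positive power of $t_j$. So it exceeds $6\kappa\log N_j$ if $t_0$ is large, which completes the induction. But then $B^{-t_0}\exp(-t_j^\gamma/2)\leq\exp(-t_j^\gamma)$ for all $j$, which is impossible.\\

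\noindent\emph{The converse.} Let $W$ be finite. Fix a finite measurable partition of $\Omega$ on which no two worlds agree, and let $\ca$ be the algebra that it generates. Let $\lambda_\ell$ be the answer true in a world nearest to the empirical cell frequencies of $\ell$ samples. By Hoeffding's inequality, there are $\ell_k=O(\log(k+1))$ such that $\lambda_{\ell_k}$ errs with chance at most $k^{-2}$ in every world. There are only polynomially many words of cells of length $\ell_k$.

For $m+1$ states, let trial $(k,i)$ be of type I, with the list of words on which $\lambda_{\ell_k}\neq H_i$. By \eqref{match}, Lemma \ref{schedule} applies with $a_k=k^{-2}$, and the error after stage $K$ is $O(1/K)$.

For $m+2$ states, let trial $(k,i)$ be of type II, with $2k$ copies of the list of words on which $\lambda_{\ell_k}=H_i$. For large $k$, it succeeds with chance at most $e^{-k}$ if $H_i$ is true, and with chance at least $1-2/k$ otherwise. So the error after stage $K$ is exponentially small in $K$.

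In both cases, empty lists are padded as in Lemma \ref{lists}. The first $K$ stages use $K^{O(1)}$ samples, which gives the stated rates.
\end{proof}

\end{document}
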